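# Three-way Learning Curves: A Classification of the Universal Rates of Three-way Decision

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast a class of three-way classifiers can be learned when the distribution is fixed and the sample size $n$ grows. The learner must drive to zero both its error and its excess abstention over the best error-free member of the class. We assume a countable instance space and a class closed under pointwise limits, and we allow randomized learners that may output any orthopair. For classes with finite error and abstention VC dimensions, we prove that exactly four behaviours occur, and we characterize each combinatorially: exponential convergence; optimal rate $1/n$; every rate $\omega(1/n)$ and no other, so that no optimal rate exists; and optimal rate $\ln n/n$. The last two do not occur in realizable binary classification. For classes of infinite dimension, we characterize when any rate is achievable and determine the rates up to an arbitrarily slowly growing factor.**

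## I. Introduction

Classifiers that can decline to answer are studied both in Machine Learning and in the theory of uncertainty representation. In Three-way Decision (TWD) [1], this ability belongs to each hypothesis, which accepts some instances, rejects others and leaves the rest undecided.

Campagner and Ciucci [2] proposed a PAC model for such hypotheses, close to the *reliable learning* of Kalai, Kanade and Mansour [3]. A learner should almost never err, and should abstain hardly more than the best hypothesis that never errs. Their aim was a Fundamental Theorem for TWD, which reads the speed of learning off the structure of the class. The bound they state depends on two VC dimensions and gives an excess abstention of order $n^{-1/2}$. However, a PAC bound lets the worst distribution change with $n$, while a user collects more and more data from one source. For binary classifiers, the resulting *learning curves* were classified by Bousquet et al. [4]: with finite VC dimension, the best rate is either exponential or $1/n$. To our knowledge, no such classification is known for three-way or reliable learning.

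In this article we give this classification, for closed classes on countable instance spaces and learners with unrestricted output. Among classes of finite dimension, abstention creates exactly two new behaviours. For some classes every learner loses a logarithmic factor, and others have no optimal rate at all. For instance, an acceptance region that is an interval is learned at rate $1/n$, while a half-plane needs $\ln n/n$.

Section II recalls orthopairs (Section II-A) and the learning theory that we need (Section II-B). Section III states the results, proves the lower bounds (Section III-A) and the upper bounds (Section III-B), and shows that all four cases occur (Section III-C). Section IV lists open problems.

## II. Background

### A. Three-way Decision and Orthopairs

Throughout, the instance space $X$ is countable and $Y=\{0,1\}$.

**Definition 1.** *An* orthopair *[5] is a pair $O=(P,N)$ of disjoint subsets of $X$. We identify it with the map that equals $1$ on $P$, $0$ on $N$ and $\bot$ elsewhere. It* decides *the points of $Dec(O)=P\cup N$ and* abstains *on the others.*

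For a distribution $D$ on $X\times Y$, the *error* and the *abstention* of $O$ are
$$\mathcal E_D(O)=\Pr[O(x)=1-y],\qquad \mathcal A_D(O)=\Pr[O(x)=\bot].$$
We omit the abstention cost of [2], since a fixed positive factor does not affect rates. An orthopair is *consistent* with a sample if it makes no error on it. The *cascade* of a list of orthopairs follows the first one that decides, and abstains if none does.

A class $\mathcal O$ has two dimensions [2]. The first, $AVC(\mathcal O)$, is the VC dimension of its abstention regions. The second, $EVC(\mathcal O)$, is the largest size of a set on which it realizes all binary labelings without abstaining. We say that $\mathcal O$ has *finite dimension* if both are finite.

A *pattern* is a map from a finite subset of $X$ to $\{0,1,\bot\}$. We write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$, and $\mathcal O[\sigma]$ for the members of $\mathcal O$ that extend $\sigma$. We let $\mathcal W$ be the set of patterns with $\mathcal O[\sigma]\neq\emptyset$. A family of patterns is *hereditary* if it is closed under restriction.

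**Definition 2.** *A pattern $\tau$* weakens *$\sigma$ if $\mathrm{dom}\,\sigma\subseteq\mathrm{dom}\,\tau$ and $\tau(x)\in\{\sigma(x),\bot\}$ for all $x\in\mathrm{dom}\,\sigma$.*

Weakening is transitive, and every extension is a weakening.

We always assume that $\mathcal O$ is nonempty and *closed*, meaning that it contains every orthopair whose finite restrictions all lie in $\mathcal W$. Then $\mathcal O$ is compact in the product topology, in which $\mathcal E_D$ and $\mathcal A_D$ are continuous. Passing to the closure preserves both dimensions. It amounts to allowing zero error to be reached in the limit, as in [4].

### B. Computational Learning Theory

The binary counterpart of our result is the following.

**Theorem 1** ([4]). *For a measurable class of at least three binary classifiers, the optimal rate of the expected error under realizable distributions, with distribution-dependent constants, is exponential, $1/n$, or arbitrarily slow. Only the first two occur when the VC dimension is finite.*

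A *$k$-cube* consists of the $2^k$ patterns on $k$ given points that take, at each point, one of two values prescribed for that point. We use three standard facts.

- **(F1)** A hereditary family without $k$-cubes has at most $(9q)^k$ patterns on any domain of size $q\geq1$ (Natarajan's lemma, [6, Ch. 29]).
- **(F2)** Let $J$ be finite and let $H\subseteq\{0,1\}^J$ have VC dimension $d$. There is a rule for predicting each coordinate from the others that errs on at most $d$ coordinates of each vector in $H$ [7].
- **(F3)** For a family of events of finite VC dimension there is a constant $c$ such that, for all $D$ and $n\ge2$, with probability at least $1-1/n$ every event $E$ in the family satisfies $D(E)\le\frac54D_n(E)+u$ and $D_n(E)\le\frac54D(E)+u$. Here $D_n$ is the empirical distribution and $u=c\ln n/n$ (relative deviation bounds, [8, Sec. 5]).

The family $\mathcal W$ has no $k$-cube with $k>AVC(\mathcal O)+EVC(\mathcal O)$. Together with (F1), this shows that a class has finite dimension exactly when its cubes have bounded size, and that finite unions preserve this property.

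Theorem 1 has been extended to multiclass and partial concepts [9] and to agnostic binary classification [10]. In the partial concept setting, the data avoid the region where the target is undefined. Here that region carries mass and the learner has to locate it. Hanneke and Xu [11] found the rate $\ln n/n$ for empirical risk minimizers, where a better learner removes the logarithm. Our combinatorial notions adapt their eluder sequences, the stars of Hanneke and Yang [12], and the trees of [4], [13]. Abstention has also been analysed in selective prediction [14], [15], under Chow's loss [16], and under class-conditional error constraints [17]. Those works do not classify learning curves.

## III. Universal Three-way Learning

As in [2], $D$ is *weakly realizable* if $\mathcal O_D=\{O\in\mathcal O:\mathcal E_D(O)=0\}$ is nonempty. In that case let $a_D=\min_{O\in\mathcal O_D}\mathcal A_D(O)$, and define the *gap* of any orthopair by
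$$\Delta_D(O)=\mathcal E_D(O)+\big(\mathcal A_D(O)-a_D\big)_+\in[0,1]. \tag{1}$$
A *learner* maps $n$ i.i.d. examples to an orthopair $\hat O_n$. It may randomize and, unlike in [2], its output need not lie in $\mathcal O$. Its *learning curve* is $\ell_D(n)=\mathbb E\,\Delta_D(\hat O_n)$. We also write $e_D(n)=\mathbb E\,\mathcal E_D(\hat O_n)\le \ell_D(n)$.

**Definition 3.** *A* rate *is a positive sequence $R(n)\to0$. It is* achievable *if some learner has $\ell_D(n)=O(R(n))$ for every weakly realizable $D$. The class is* exponentially learnable *if some learner has $\ell_D(n)=O(e^{-cn})$, with $c>0$, for every such $D$. All constants may depend on $D$.*

A *$k$-star*, for $k\ge2$, consists of patterns $\pi_1,\dots,\pi_k$ on points $x_1,\dots,x_k$ such that $\pi_i(x_j)\ne\bot$ exactly when $i=j$. A star or cube is *attached to $\sigma$ in a family $\Sigma$* if its domain is disjoint from $\mathrm{dom}\,\sigma$ and $\sigma\cup\pi\in\Sigma$ for each of its patterns $\pi$.

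**Definition 4.** *For a class $\mathcal O$:*

1. *An* eluder sequence *is an infinite sequence $x_1,x_2,\dots$ such that, for each $j$, some member abstains on $x_1,\dots,x_{j-1}$ and decides $x_j$.*
2. *A* $k$-star tree *is a nonempty $\Sigma\subseteq\mathcal W$ such that every $\sigma\in\Sigma$ has a $k$-star attached in $\Sigma$. It is a* full star tree *if this holds for all $k$.*
3. *A* star forest *is a sequence $(\Sigma_k)_{k\ge2}$ such that $\Sigma_k$ is a $k$-star tree and each of its elements has a weakening in $\Sigma_{k+1}$.*
4. *A* cube tree *is a nonempty $\Sigma\subseteq\mathcal W$ such that every $\sigma\in\Sigma$ has cubes of all sizes attached in $\Sigma$.*

A full star tree gives a star forest. A star forest gives an eluder sequence: in $\Sigma_2$, repeatedly attach a star, record its first point and move to its second pattern. Hence the four cases below partition the classes of finite dimension. We write $R=\Omega(f)$ for $\liminf R/f>0$, and $R=\omega(f)$ for $R/f\to\infty$.

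**Theorem 2.** *Let $\mathcal O$ be a closed class of finite dimension on a countable space.*

1. *If $\mathcal O$ is countable and has no eluder sequence, it is exponentially learnable.*
2. *If $\mathcal O$ is not as in case 1 and has no star forest, a rate $R$ is achievable iff $R=\Omega(1/n)$.*
3. *If $\mathcal O$ has a star forest but no full star tree, $R$ is achievable iff $R=\omega(1/n)$.*
4. *If $\mathcal O$ has a full star tree, $R$ is achievable iff $R=\Omega(\ln n/n)$.*

In case 3, every achievable rate can be improved by an unbounded factor. Without the assumption on the dimension we obtain the following.

**Theorem 3.** *Let $\mathcal O$ be any closed class on a countable space. If it has a cube tree, no rate is achievable. Otherwise:*

1. *If $\mathcal O$ is countable and has no eluder sequence, it is exponentially learnable.*
2. *If $\mathcal O$ is not as in case 1 and has no full star tree, every rate $\omega(1/n)$ is achievable, and every achievable rate is $\Omega(1/n)$.*
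3. *If $\mathcal O$ has a full star tree, every rate $\omega(\ln n/n)$ is achievable, and every achievable rate is $\Omega(\ln n/n)$.*

The proofs share some notation. Let $X_D$ be the set of instances of positive mass. Such an instance is *noisy* if both labels have positive mass on it, and *pure* otherwise. The *profile* $\sigma_D:X_D\to\{0,1,\bot\}$ sends each pure point to its label and each noisy point to $\bot$. Let $\eta_D$ be the mass of the noisy points. An error-free orthopair abstains on all of them, so $a_D\ge\eta_D$. Equality holds exactly when some member extends $\sigma_D$.

We also need to know what the absence of trees implies.

**Lemma 1.** *If $\mathcal O$ has no cube tree, it is the union of an increasing sequence of classes of finite dimension. If it also has no full star tree, each of these classes can be chosen to have stars of bounded size. If $\mathcal O$ is uncountable, there is a nonempty $\Sigma\subseteq\mathcal W$ in which every element has a $1$-cube attached.*

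*Proof.* Call a class *small* if its cubes have bounded size, and *thin* if it is a countable union of small classes. Suppose that $\mathcal O$ is not thin, and let $\Sigma$ be the nonempty set of patterns $\sigma$ for which $\mathcal O[\sigma]$ is not thin. Let $\mathcal K$ consist of the members whose finite restrictions all lie in $\Sigma$.

There are countably many patterns, so $\mathcal O\setminus\mathcal K$ is thin. Thus, for $\sigma\in\Sigma$, the class $\mathcal K[\sigma]$ is not small and realizes cubes of all sizes. Their domains avoid $\mathrm{dom}\,\sigma$, where all members of $\mathcal K[\sigma]$ agree. So they are attached to $\sigma$ in $\Sigma$, and $\Sigma$ is a cube tree.

The same argument applies when "small" means having stars of bounded size, or having at most one member. The latter gives the last claim. For the second claim, intersect the two decompositions. Finite unions preserve bounded cube size and bounded star size, so the decompositions can be made increasing. □

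### A. Lower Bounds

Fix a learner. Call $D$ *simple* if it has finite support and $\sigma_D\in\mathcal W$. Every nonempty pattern in $\mathcal W$ is the profile of a simple distribution.

For simple $D$ we have $a_D=\eta_D$. An orthopair that does not extend $\sigma_D$ therefore either errs on an atom of $D$, or has excess abstention at least the mass of some pure point.

Hard distributions will be limits of simple ones. We write $\|\cdot\|$ for total variation distance.

**Lemma 2.** *Let $D_1,D_2,\dots$ be simple, with each profile weakening the previous one. Let $n_t\in\mathbb N$ and $v_t\in(0,1]$ satisfy*
$$\|D_{t+1}-D_t\|\le 2^{-t-1}\min_{r\le t}\frac{v_r}{n_r+3}. \tag{2}$$
*Then the $D_t$ converge to a weakly realizable $D$, and $e_D(n_t)\ge e_{D_t}(n_t)-v_t/2$. If each profile extends the previous one, then also $\ell_D(n_t)\ge\ell_{D_t}(n_t)-v_t/2$.*

*Proof.* By (2) the limit exists, and $\delta_t=\|D-D_t\|\le v_t/(2(n_t+3))$. The supports in $X\times Y$ increase, so the nonempty compact sets $\mathcal O_{D_t}$ decrease. A member of their intersection has zero error under $D$. The laws of samples of size $n_t$ under $D$ and $D_t$ are within $n_t\delta_t$, and errors differ by at most $\delta_t$. This gives the first inequality.

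If the profiles are nested, some member $O^*$ extends all of them. Then $a_D\le\mathcal A_D(O^*)\le a_{D_t}+\delta_t$. Hence $\Delta_D\ge\Delta_{D_t}-3\delta_t$, which gives the second inequality. □

Condition (2) can be met whenever each distribution can be chosen arbitrarily close to its predecessor. The next lemma supplies such steps.

**Lemma 3.** *Let $\nu$ be simple, with profile $\sigma$. There are $\beta_0>0$ and $n_0$, depending only on $\nu$, for which the following hold.*

1. *Let $0<\beta\le\beta_0$ and $k\ge2n\beta$, and let a $k$-cube be attached to $\sigma$ in $\mathcal W$. For one of its patterns $\pi$ there is a simple $D$ with profile $\sigma\cup\pi$, such that $\|D-\nu\|\le\beta$ and $\ell_D(n)\ge\beta/16$.*
2. *Let $n\ge n_0$ and $6\le k\le n^{1/4}$, and let a $k$-star be attached to $\sigma$ in $\mathcal W$. For one of its patterns $\pi$ there is a simple $D$ with profile $\sigma\cup\pi$, such that $\|D-\nu\|\le2n^{-1/4}$ and*
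$$e_D(n)\ge\frac{\ln k}{32n}\qquad\text{or}\qquad\ell_D(n)\ge\frac1{8\sqrt n}. \tag{3}$$

*Proof.* 1) Draw $\pi$ uniformly from the cube. Scale $\nu$ by $1-\beta$ and put mass $\beta/k$ on each cube point $x$. Its label is $\pi(x)$, or a fair coin if $\pi(x)=\bot$.

For an orthopair $O$, let $u$, $v$, $w$ be the masses of the cube points that are, respectively, noisy and decided, pure and mislabeled, and pure and undecided. If $O$ abstains on all noisy points of $\nu$, then
$$\Delta_D(O)\ge u/2+v+(w-u)_+\ge(u+v+w)/4.$$
Otherwise $O$ errs on an old atom, whose mass is at least $\beta$ when $\beta_0$ is small. So the final bound holds in both cases.

A given cube point $x$ is absent from the sample with probability at least $1-n\beta/k\ge1/2$. Given its absence, $\hat O_n(x)\ne\pi(x)$ with probability at least $1/2$. Thus the average of $\ell_D(n)$ over $\pi$ is at least $\beta/16$.

2) Put $y_j=\pi_j(x_j)$, $b=n^{-1/2}$ and $\theta=\ln k/(4n)\le b$. Let $D^i$ give mass $b$ to every $(x_j,y_j)$ and mass $\theta$ to every $(x_j,1-y_j)$ with $j\ne i$. The remaining mass is distributed according to $\nu$. The new mass is at most $2kb\le2n^{-1/4}$ and the profile is $\sigma\cup\pi_i$. For large $n$, all old atoms keep mass at least $b$.

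Draw $i$ uniformly. Call $j$ *unrefuted* if $(x_j,1-y_j)$ is absent from the sample. The likelihood of the sample is the same for all unrefuted indices and is zero for the others. So the posterior of $i$ is uniform on the unrefuted indices.

Let $M$ count the unrefuted indices other than $i$. Then
$$\mathbb EM=(k-1)(1-\theta)^n\ge(k-1)/\sqrt k\ge2.$$
The summands of $M$ are negatively correlated, because $(1-2\theta)^n\le(1-\theta)^{2n}$. Hence $\mathrm{Var}\,M\le\mathbb EM$, and Chebyshev's inequality gives $\Pr[M=0]\le1/2$.

The output extends at most one pattern of the star. So, for some $i$, it fails to extend the profile of $D^i$ with probability at least $1/4$. On this event its error is at least $\theta$ or its gap is at least $b$. One of these has probability at least $1/8$, which gives (3). □

**Proposition 1.** *Let $R$ be achievable for a closed class $\mathcal O$.*

- *(a) If $\mathcal O$ is uncountable or has an eluder sequence, then $R=\Omega(1/n)$.*
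- *(b) If $\mathcal O$ has a star forest, then $R=\omega(1/n)$.*
- *(c) If $\mathcal O$ has a full star tree, then $R=\Omega(\ln n/n)$.*
- *(d) $\mathcal O$ has no cube tree.*

*Proof.* Fix a learner that achieves $R$, and suppose that a conclusion fails. In (a), (b) and (c), there is then an infinite set of sample sizes along which, respectively, $nR(n)\to0$, $nR(n)$ is bounded, and $nR(n)/\ln n\to0$. We choose all sample sizes from that set, in increasing order.

(d) Apply Lemma 3(1) repeatedly inside a cube tree, with $\beta=\sqrt{R(n_t)}$ and $k=2n_t$. Take $v_t=\beta/16$, and choose each sample size large enough for (2). Lemma 2 gives one weakly realizable $D$ with $\ell_D(n_t)\ge\sqrt{R(n_t)}/32$ for all $t$, a contradiction.

(c) Proceed in the same way inside the full star tree, using Lemma 3(2) with $k=\lfloor n_t^{1/4}\rfloor$. Both alternatives in (3) give $\ell_{D_t}(n_t)\ge c\ln n_t/n_t$ for an absolute constant $c>0$. Half of this bound holds for the limit distribution, a contradiction.

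(a) If $\mathcal O$ is uncountable, proceed in the same way inside the family of Lemma 1, with $k=1$ and $\beta=1/(2n_t)$. The limit satisfies $\ell_D(n_t)\ge1/(64n_t)$.

Now let $x_1,x_2,\dots$ be an eluder sequence, and let $y_j$ be the label that the $j$-th witnessing member gives to $x_j$. Suppose that $\nu$ is supported on $x_1,\dots,x_{j-1}$, all of them noisy, where $j\ge2$. Mixing in an arbitrarily small mass at $(x_j,y_j)$ gives a simple $\nu'$. Since $\ell_{\nu'}(n)\to0$, for all large $n$ the output labels $x_j$ as $y_j$ with probability at least $3/4$.

Next mix in mass $1/(4n)$ at $(x_j,1-y_j)$. This changes the law of the sample by at most $1/4$, so the expected error is now at least $1/(8n)$. The points $x_1,\dots,x_j$ are all noisy and the distribution is simple, so the step can be repeated. Lemma 2 gives $e_D(n_t)\ge1/(16n_t)$. In both cases we have a contradiction.

(b) Let $k\ge6$, let $\nu$ be simple with profile in $\Sigma_k$, and let $\tau>0$. We claim that there are $n>1/\tau$ and a simple $D'$, whose profile lies in $\Sigma_k$ and extends $\sigma_\nu$, such that
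$$\|D'-\nu\|<\tau,\qquad e_{D'}(n)\ge\frac{\ln k}{32n}. \tag{4}$$
To see this, apply Lemma 3(2) repeatedly inside $\Sigma_k$, starting from $\nu$. Choose the sizes $n_t>1/\tau$ so large that the total displacement is below $\tau$ and (2) holds with $v_t=1/(8\sqrt{n_t})$. If the first alternative of (3) never occurred, Lemma 2 would give a distribution with $\ell_D(n_t)\ge1/(16\sqrt{n_t})$ for all $t$. This is impossible, so the claim holds.

The profile of $D'$ has a weakening in $\Sigma_{k+1}$. Mix into $D'$ an arbitrarily small amount of a simple distribution whose profile is that weakening. The mixture has this same profile, so the claim applies to it with $k+1$ in place of $k$. Continue for all $k$, with steps small enough for (2). The first part of Lemma 2 gives one weakly realizable $D$ with $n_k\,e_D(n_k)\ge(\ln k)/64$ for all $k\geq6$. This contradicts the boundedness of $n_kR(n_k)$. □

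### B. Upper Bounds

We begin with the exponential case.

**Proposition 2.** *A countable closed class without eluder sequences is exponentially learnable.*

*Proof.* Enumerate the finite lists of members. Given a sample $S$, let $U(S)$ be the set of sample instances decided by some consistent member. The learner takes the first list of consistent members that jointly decide $U(S)$, and outputs its cascade.

Fix $D$. Let $U$ be the set of points of $X_D$ decided by some member of $\mathcal O_D$, and let $Z=X_D\setminus U$. There is a finite $F\subseteq Z$ such that every member abstaining on $F$ abstains on $Z$, since otherwise a greedy choice would produce an eluder sequence. By compactness, there is a finite set $S_0$ of atoms of $D$ such that every member consistent with $S_0$ abstains on $F$. Once $S$ contains $S_0$, the set $U(S)$ consists of the sample instances in $U$.

Next, finitely many members of $\mathcal O_D$ decide all of $U$. Otherwise, enumerate $\mathcal O_D$ as $O^1,O^2,\dots$. Choose $x_t\in U$ on which $O^1,\dots,O^t$ abstain, and $Q_t\in\mathcal O_D$ that decides $x_t$. A subsequence of the $Q_t$ converges to some $O^r$. For each $t\ge r$, all sufficiently late terms of this subsequence abstain on $x_t$. A further subsequence is then an eluder sequence, a contradiction.

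Let $\Lambda$ be the first list of members of $\mathcal O_D$ that decides $U$. Each of the finitely many earlier lists contains a member that errs on some atom, or leaves some point of $U$ undecided. So the learner selects $\Lambda$ as soon as $S$ contains a certain finite set of atoms. This has probability $1-O(e^{-cn})$, and the cascade of $\Lambda$ has gap zero. □

The next two lemmas give distribution-free guarantees. The first combines two hypotheses to obtain a fast rate, an idea found in [18], [16].

**Lemma 4.** *For every class $\mathcal K$ of finite dimension there are a learner and a constant $C$ such that, for all $D$, all error-free $O^*\in\mathcal K$ and all $n\geq2$,*
$$\mathbb E\big[\mathcal E_D(\hat O_n)+(\mathcal A_D(\hat O_n)-\mathcal A_D(O^*))_+\big]\le C\ln n/n.$$

*Proof.* Let $O_1$ be a consistent member that decides the most examples. Let $O_2$ be a consistent member that decides the most examples left undecided by $O_1$. Output their cascade.

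By (F1), we may apply (F3) to the error sets and to the sets $Dec(O)\setminus Dec(O')$. On the event of (F3), the error is at most $2u$. Write $B_1,B_2,B^*$ for the regions decided by $O_1,O_2,O^*$, and let $b=D_n(B^*\setminus B_1)$. The choice of $O_1$ and $O_2$ gives $D_n(B_1\setminus B^*)\ge b$ and $D_n(B_2\setminus B_1)\ge b$. So the excess abstention is
$$D(B^*\setminus B_1)-D(B_1\setminus B^*)-D(B_2\setminus B_1)\le\tfrac54b+u-\tfrac85(b-u)\le3u.$$
The complementary event contributes at most $1/n$. □

The second lemma removes the logarithm when stars are bounded. It fixes a region using part of the data, and learns the labels in that region from the rest. Applying (F2) to a Hamming neighbourhood of a class is in the spirit of Long [19].

**Lemma 5.** *Let $\mathcal F$ be a hereditary family with no $k$-star and no $k$-cube. There is a learner such that, for every $D$:*

1. *$e_D(n)\le C_k/n$, where $C_k$ depends only on $k$;*
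2. *if an orthopair $O^*$ is error-free and its restrictions to finite subsets of $X_D$ lie in $\mathcal F$, then $\mathcal A_D(\hat O_n)\le\mathcal A_D(O^*)$ almost surely.*

*Proof.* Split the sample into $k$ blocks of size $m=\lfloor n/k\rfloor$, and draw a slot $t$ uniformly from $\{1,\dots,m+1\}$. To classify $x$, let $I$ consist of $x$ and the instances in the blocks. Let $\mathcal F_I$ be the patterns of $\mathcal F$ with domain $I$. Let $U_j\subseteq I$ be the set of points decided by some pattern of $\mathcal F_I$ that is consistent with all blocks other than the $j$-th.

Some index $j$ satisfies
$$U_j\subseteq\bigcup_{l\ne j}U_l. \tag{5}$$
Otherwise each $U_j$ contains a point lying in no other $U_l$, and the witnessing patterns restrict to a $k$-star on these points. Take the first $j$ satisfying (5). If $x\notin U_j$, abstain.

If $x\in U_j$, insert $x$ into block $j$ at slot $t$. Let $J$ be the set of positions of the enlarged block whose instances lie in $U_j$. Let $H_0\subseteq\{0,1\}^J$ consist of the vectors given by cascades of $k$ patterns of $\mathcal F_I$, with repetitions allowed and with $\bot$ replaced by $0$. Let $H$ consist of the vectors within Hamming distance one of $H_0$. Predict coordinate $t$ from the other labels in $J$, using a fixed rule for $H$ given by (F2).

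For claim 2, let $x\in X_D$ be decided by $O^*$. The pattern $O^*|_I$ shows that $x$ belongs to every $U_j$, so the learner decides $x$.

For claim 1, (F1) shows that $H$ has at most $(q+1)(9q)^{k^2}$ restrictions to any $q$ positions. Its VC dimension is therefore at most some $d_k$. By (5), the training instances of block $j$ that lie in $U_j$ are covered by the decided regions of patterns consistent with block $j$. A minimal such cover has fewer than $k$ patterns, since otherwise it would contain a $k$-star. Hence some vector of $H_0$ is correct on $J\setminus\{t\}$. The true label vector on $J$ thus lies in $H$, whatever the test label is.

Now fix $j$ and define $J$ and $H$ as above, whether or not $j$ is selected. Consider the event that $t\in J$, the true label vector lies in $H$, and the rule errs at $t$. The sets $I$, $U_j$, $J$ and $H$ are determined by the enlarged block and the other blocks. Given these labeled blocks, $t$ is still uniform. So the event has probability at most $d_k/(m+1)$. A union bound over $j$ gives $e_D(n)\le k^2d_k/n$. □

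With Lemma 1, these learners already give the rates up to a slowly growing factor. To reach exactly $1/n$, the learner must choose $\mathcal F$ from the data. The difficulty is that a noisy point can look pure for arbitrarily long. The next lemma arranges that such a misjudgment pays for itself in coverage. Its error bound rests on the Good–Turing link between unseen examples and examples seen once [20].

**Lemma 6.** *From $2n$ examples one can compute an orthopair $G$ and a pattern $\hat\sigma$ with the following properties. For every $D$, $\mathbb E\,\mathcal E_D(G)\le1/(n+1)$. For every $D$ and every finite $F\subseteq X_D$, with probability $1-O(1/n)$:*

1. *both $G$ and $\hat\sigma$ extend $\sigma_D|_F$;*
2. *the restriction of $\sigma_D$ to $\mathrm{dom}\,\hat\sigma$ weakens $\hat\sigma$;*
3. *either $\hat\sigma\subseteq\sigma_D$ or $\mathcal A_D(G)\le\eta_D$.*

*Proof.* Identify $X$ with a subset of $\mathbb N$, and split the sample into halves $S$ and $S'$. Let $K$ be the set of instances $x$ in $S$ such that no labeled example with instance at most $x$ occurs exactly once in $S$. Let $G$ equal the profile of the empirical distribution of $S$ on $K$, and $\bot$ elsewhere. Let $p$ be the marginal of $D$ and $\hat p$ the empirical marginal of $S'$. Define $\hat\sigma$ as the restriction of $G$ to
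$$K'=\{x\in K:\hat p(x)\ge\hat p(X\setminus K)+2n^{-1/4}\}.$$

Suppose that $G$ errs on a test example $(x,y)$, and append this example to $S$. It is then the only example with instance at most $x$ that occurs exactly once. At most one of the $n+1$ positions can have this property, so exchangeability gives the error bound.

Property 2 holds almost surely. By Hoeffding's inequality, except with probability $2(n+1)e^{-2\sqrt n}$, the estimate $\hat p$ is within $n^{-1/4}$ of $p$ on $X\setminus K$ and on each point of $K$. Then $p(x)\ge p(X\setminus K)$ for all $x\in K'$. If $\hat\sigma\not\subseteq\sigma_D$, some noisy $x\in K'$ is decided by $G$. Inside $K$, the orthopair $G$ abstains only on noisy points, so
$$\mathcal A_D(G)\le\eta_D-p(x)+p(X\setminus K)\le\eta_D.$$
This is property 3.

For property 1, assume $F\neq\emptyset$. Take a finite initial segment $F'\supseteq F$ of $X_D$ with $p(X\setminus F')\le\frac12\min_{x\in F}p(x)$. Except with exponentially small probability, every atom of $D$ with instance in $F'$ occurs at least twice in $S$. Then $F'\subseteq K$ and $G=\sigma_D$ on $F'$. On the Hoeffding event, $F\subseteq K'$ as soon as $8n^{-1/4}\le\min_{x\in F}p(x)$. □

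Call $D$ *exact* if all finite restrictions of $\sigma_D$ lie in $\mathcal W$. We now turn $\hat\sigma$ into a family for Lemma 5, with a star bound that is unaffected by misjudged points. As in [4], we use ordinal ranks.

**Lemma 7.** *Suppose that $\mathcal O$ has no star forest. One can assign to each $\sigma\in\mathcal W$ an integer $k(\sigma)\ge2$ and a hereditary family $\mathcal F_\sigma\subseteq\mathcal W$ without $k(\sigma)$-stars, so that the following holds. For every exact $D$ there is a pattern $\sigma_0\subseteq\sigma_D$ such that:*

1. *$k(\sigma)=k(\sigma_0)$ whenever $\sigma\in\mathcal W$ extends $\sigma_0$ and some finite restriction of $\sigma_D$ weakens $\sigma$;*
2. *$\mathcal F_\sigma$ contains all finite restrictions of $\sigma_D$ whenever $\sigma_0\subseteq\sigma\subseteq\sigma_D$.*

*Proof.* For $\mathcal V\subseteq\mathcal W$, let $T_k(\mathcal V)$ be the union of all $k$-star trees contained in $\mathcal V$. It is either empty or a $k$-star tree. Put $\mathcal V_0=\mathcal W$, take intersections at limit ordinals, and let
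$$\mathcal V_{\xi+1}=\{\sigma\in\mathcal W:\ \sigma\text{ has a weakening in }T_k(\mathcal V_\xi)\text{ for every }k\ge2\}.$$
By transitivity, a pattern of $\mathcal W$ that has a weakening in $\mathcal V_\xi$ lies in $\mathcal V_\xi$. So these families are hereditary and decreasing, and they stabilize at some $\mathcal V$. If $\mathcal V$ were nonempty, $(T_k(\mathcal V))_{k\ge2}$ would be a star forest.

Thus each $\sigma\in\mathcal W$ lies in $\mathcal V_\xi\setminus\mathcal V_{\xi+1}$ for a unique $\xi=\xi(\sigma)$. Let $k(\sigma)$ be the least $k$ for which $\sigma$ has no weakening in $T_k(\mathcal V_\xi)$. By the same transitivity, for $\sigma,\tau\in\mathcal W$ and in lexicographic order,
$$\tau\text{ weakens }\sigma\ \Longrightarrow\ (\xi(\tau),k(\tau))\le(\xi(\sigma),k(\sigma)). \tag{6}$$

For each pair $(\xi,k)$ define a second decreasing sequence. Start from $\mathcal U_0=\mathcal V_\xi$ and take intersections at limits. Let $\mathcal U_{\zeta+1}$ consist of the elements of $\mathcal U_\zeta$ that have a $k$-star attached in $\mathcal U_\zeta$. By induction these families are hereditary. They stabilize at a subset of $T_k(\mathcal V_\xi)$.

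Given $\sigma$, use the sequence for $(\xi(\sigma),k(\sigma))$. Since $\sigma$ weakens itself, it does not lie in $T_k(\mathcal V_\xi)$. So $\sigma\in\mathcal U_\zeta\setminus\mathcal U_{\zeta+1}$ for a unique $\zeta=\zeta(\sigma)$. Put
$$\mathcal F_\sigma=\{\pi:\ \sigma\cup\pi\text{ is a pattern in }\mathcal U_{\zeta(\sigma)}\}.$$
This family is hereditary. A $k(\sigma)$-star in it would avoid $\mathrm{dom}\,\sigma$ and be attached to $\sigma$ in $\mathcal U_\zeta$, which contradicts $\sigma\notin\mathcal U_{\zeta+1}$.

For exact $D$, choose the finite restriction $\sigma_0$ of $\sigma_D$ that minimizes $(\xi,k,\zeta)$ lexicographically. By (6) and heredity, this triple cannot increase under extension. So all finite restrictions of $\sigma_D$ that extend $\sigma_0$ have the same triple, which gives property 2. In property 1, the pair of $\sigma$ is at most that of $\sigma_0$ and at least that of a restriction of $\sigma_D$, by (6). Minimality forces equality. □

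**Proposition 3.** *If a closed class has finite dimension and no star forest, then the rate $1/n$ is achievable.*

*Proof.* Let $d$ be such that $\mathcal W$ has no $d$-cube. Use two thirds of the sample to compute $G$ and $\hat\sigma$ as in Lemma 6. If $\hat\sigma\notin\mathcal W$, output $G$. Otherwise, run the learner of Lemma 5 on the last third, with the family $\mathcal F_{\hat\sigma}$ and the parameter $\max\{k(\hat\sigma),d\}$. Output the cascade of $G$ and the result.

The expected error due to $G$ is $O(1/n)$. The failure of the event in Lemma 6 also contributes $O(1/n)$ to the learning curve. It remains to analyse that event for a suitable $F$.

Suppose that $D$ is weakly realizable but not exact. No member extends $\sigma_D$, so $a_D>\eta_D$. Take $F$ so large that $\sigma_D|_F\notin\mathcal W$ and the mass outside $F$ is at most $a_D-\eta_D$. Then $\hat\sigma\notin\mathcal W$, the output is $G$, and $\mathcal A_D(G)\le a_D$.

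Suppose that $D$ is exact, and take $F=\mathrm{dom}\,\sigma_0$. If $\hat\sigma\in\mathcal W$, then $k(\hat\sigma)=k(\sigma_0)$ by Lemma 7(1). The last third is independent of $\hat\sigma$, so the second learner adds expected error $O(1/n)$, with a constant depending only on $D$ and $\mathcal O$.

For the abstention, Lemma 6(3) leaves two cases. Either $G$ already abstains with probability at most $\eta_D$, or $\sigma_0\subseteq\hat\sigma\subseteq\sigma_D$. In the second case, Lemma 7(2) allows us to apply Lemma 5(2) to any orthopair extending $\sigma_D$. In both cases the output abstains with probability at most $\eta_D\le a_D$. □

*Proof of Theorems 2 and 3.* All the necessary conditions follow from Proposition 1. The exponential cases are Proposition 2. The upper bounds in cases 2 and 4 of Theorem 2 are Proposition 3 and Lemma 4.

Suppose that $\mathcal O$ has neither a cube tree nor a full star tree, and let $R=\omega(1/n)$. By Lemma 1, $\mathcal O$ is an increasing union of classes $\mathcal K_j$, each with bounded stars and cubes. Lemma 5 applies to the finite restrictions of the members of $\mathcal K_j$, with some constant $C^{(j)}$. Choose $j(n)\to\infty$ so slowly that $C^{(j(n))}\le nR(n)$ for large $n$, and use the learner for $\mathcal K_{j(n)}$.

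For each weakly realizable $D$, a member attaining $a_D$ eventually lies in $\mathcal K_{j(n)}$. Hence $\ell_D(n)\le R(n)$ for large $n$. A class of finite dimension has no cube tree, so this proves case 3 of Theorem 2 as well as case 2 of Theorem 3. The same argument with Lemma 4 proves case 3 of Theorem 3. □

### C. Three-way Learning of Acceptance Regions

Finally, we show that all the cases of Theorem 2 occur for classifiers that only accept or abstain. We describe a class by its sets $P$, with $N=\emptyset$, and take its closure. Let $L_{a,b}=\{(u,v)\in\mathbb Q^2:v<au+b\}$ for real $a,b$.

**Corollary 1.** *The following classes have $EVC=0$ and $AVC\le2$, and fall in cases 1–4 of Theorem 2, respectively:*

1. *the initial segments of $\mathbb N$;*
2. *the intervals of $\mathbb Q$;*
3. *the sets $L_{a,b}\cap X_k$, for all $a,b$ and $k\ge2$, where $X$ is the disjoint union of the spaces $X_k=\{1,\dots,k\}\times\mathbb Q$;*
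4. *the half-planes $L_{a,b}$ in $\mathbb Q^2$.*

*Proof.* The dimension bounds are the standard ones for intervals and lower half-planes. In the third class, a shattered set lies inside a single $X_k$.

The first class is countable, and an eluder sequence for it would be an infinite decreasing sequence in $\mathbb N$.

The second class is uncountable. A 3-star tree would contain a pattern that decides some point $z$. Two points of a 3-star attached to this pattern lie on the same side of $z$. An interval containing $z$ and the farther point also contains the nearer one, a contradiction. So there is no star forest.

For the fourth class, let $\Sigma$ consist of the patterns shared by all $L_{a,b}$ with $(a,b)$ in some nonempty open set. Take a rational point $(a,b)$ of such a set. For a small rational $\epsilon>0$, the parameters $(a+i\epsilon,\,b-i^2\epsilon/2)$ with $1\le i\le k$ also lie in it. Put
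$$x_j=\big(j,\ aj+b+\epsilon(j^2/2-1/4)\big),\qquad 1\le j\le k.$$
The $i$-th line passes at signed height $\epsilon(1/4-(i-j)^2/2)$ above $x_j$. This is positive for $i=j$ and negative otherwise, and the signs persist for nearby parameters. Hence a $k$-star is attached in $\Sigma$, and $\Sigma$ is a full star tree.

For the third class, this construction uses only points of $X_k$. It gives a $k$-star tree $\Sigma_k$, consisting of the patterns with domain in $X_2\cup\dots\cup X_k$ that are shared by the sets $L_{a,b}\cap X_k$ over a nonempty open set of parameters. Replacing all values of such a pattern by $\bot$ gives a weakening in $\Sigma_{k+1}$. So there is a star forest.

On the other hand, once a pattern decides a point of $X_k$, its extensions in $\mathcal W$ decide only points of $X_k$. On each of the $k$ vertical lines the decided regions are nested, so no $(k+1)$-star can be attached. Thus there is no full star tree. □

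If no member of $\mathcal O$ ever abstains, there are no stars and no eluder sequences. Theorem 2 then reduces to the two cases that Theorem 1 gives for finite VC dimension.

## IV. Conclusion

We classified the learning curves of three-way learning under weak realizability, for closed classes on countable spaces and learners with unrestricted output. In finite dimension there are exactly four behaviours, which the two VC dimensions do not distinguish. The two new ones are governed entirely by the regions on which the members abstain. In infinite dimension, our bounds match up to an arbitrarily slowly growing factor. The following questions remain open.

- For which classes of infinite dimension can that factor be removed? The third class of Corollary 1 shows that it is sometimes needed at the scale $1/n$. Is it ever needed at the scale $\ln n/n$?
- Lemmas 1 and 6 rely on countability. Does the same classification hold on general measurable spaces?
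- Our lower bounds apply in particular to learners whose output lies in $\mathcal O$, but our upper bounds combine several members. Which rates are possible when the output must be a single member?
- How does the classification change when the benchmark is allowed a fixed positive error?
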